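# Duality gaps and the stable Farkas lemma for analytic cone-convex programs: an exact formula and two dimension tests

Claude

*Autonomous unpublished manuscript*

**Abstract** We study feasible, finite-dimensional cone-convex programs with a real analytic constraint map and a convex objective that is continuous at a feasible point. For every closed convex cone, we prove that the Lagrangian dual value is the optimal value of an explicit relaxation of the program. For nice cones, which include the semidefinite and second-order cones, we deduce that no objective has a duality gap if and only if one such relaxation has the same dimension as the feasible set. A second dimension count, made at a single point, characterizes the stable Farkas lemma. Neither test is valid for any cone that is not nice. As an application, we obtain a normal form for the feasible linear matrix inequalities that have a duality gap, possibly infinite, for some linear objective. Recognizing these systems is in $\exists\mathbb R\cap\forall\mathbb R$, whereas recognizing those with a finite nonzero gap is $\exists\mathbb R$-complete.

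**Keywords** Stable Farkas lemma · Duality gap · Nice cone · Semidefinite programming · Second-order cone programming

**Mathematics Subject Classification** 90C25 · 90C46 · 90C22 · 90C60

## 1 Introduction

Farkas' lemma turns an implication between inequalities into the existence of multipliers. Let $S\subset\mathbb R^m$ be a closed convex cone with dual cone $S^+$. Let $g:\mathbb R^n\to\mathbb R^m$ be continuous and $S$-convex, and suppose that $C=\{x\mid -g(x)\in S\}$ is nonempty. Following Jeyakumar and Lee [4], we say that the *stable Farkas lemma* holds for a convex function $f$ if, for all linear functionals $a$ and all $\alpha\in\mathbb R$,

$$[\,x\in C\Rightarrow f(x)\ge a(x)+\alpha\,]\iff(\exists\lambda\in S^+)(\forall x)\ \ f(x)+(\lambda\circ g)(x)\ge a(x)+\alpha .\tag{1}$$

Write

$$p(f)=\inf_{x\in C}f(x),\qquad d(f)=\sup_{\lambda\in S^+}\inf_{x\in\mathbb R^n}\{f(x)+(\lambda\circ g)(x)\}.$$

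Then (1) says that $p(f-a)=d(f-a)$ for all $a$, with the supremum attained. We say that $f$ has a *duality gap* if $d(f)<p(f)$, allowing $d(f)=-\infty$.

For lower semicontinuous $f$, it was shown in [4] that (1) is equivalent to the closedness of $\operatorname{epi}f^*+\bigcup_{\lambda\in S^+}\operatorname{epi}(\lambda\circ g)^*$. Jeyakumar and Li [5] gave dual conditions of the same kind for the absence of gaps alone. These conditions are very general. However, they still involve all perturbations, and they do not show which systems satisfy them.

More is known for special classes. Gaps are excluded by Slater's condition and by boundedness of $C$; see [2] for extensions of the latter. Rockafellar [17] proved that analytic convex programs with $S=\mathbb R^m_+$ have no gap; see also [20]. For affine $g$ and nice $S$, Pataki [11, 12] characterized the systems that satisfy (1) with $f=0$. His criterion does not distinguish a gap from mere failure of dual attainment. Gaps themselves have been characterized for semidefinite programs with two variables [13] and related to strict complementarity [21]. Normal forms for other pathologies appear in [8, 14].

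Our purpose is to determine the duality gap of an analytic cone-convex program, and to decide which systems over nice cones have one. Call a proper convex function *admissible* if it is finite and continuous at some point of $C$. Let

$$D_f=\{\lambda\in S^+\mid f+\lambda\circ g\text{ is bounded below}\},$$

let $\Phi_f$ be the smallest face of $S^+$ containing $D_f$, and put

$$C_f=\{x\mid(\lambda\circ g)(x)\le0\ \text{ for all }\lambda\in\Phi_f\}\supset C .$$

If $D_f=\emptyset$, then $\Phi_f=\emptyset$ and $C_f=\mathbb R^n$. The set $C_0$, obtained for $f=0$, depends only on the constraints. For $g$ real analytic on $\mathbb R^n$ we prove the following.

- For every closed convex cone $S$ and every admissible $f$, we have $d(f)=\inf_{C_f}f$ (Theorem 4.1).
- If $S$ is nice, no admissible objective has a gap if and only if $\dim C_0=\dim C$ (Theorem 4.2).
- If $S$ is nice, the stable Farkas lemma holds either for all admissible $f$ or for none. It holds exactly when the linearized constraints at one relative interior point of $C$ define a set of dimension $\dim C$ (Theorem 3.1).

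All three statements fail for $C^\infty$ maps. For affine $g$ and linear $f$, the first is the familiar effect of facial reduction [1] on the dual, and the third is a form of Pataki's theorem. To our knowledge, the second is new even for linear matrix inequalities.

Section 2 collects the background. Section 3 treats the stable Farkas lemma, and Sect. 4 treats duality gaps. Section 5 applies the results to semidefinite and second-order cone programs and gives the normal form and the complexity results.

## 2 Preliminaries

Throughout, $g$ is continuous and $C\ne\emptyset$. The map $g$ is *$S$-convex*, which means that

$$tg(x)+(1-t)g(y)-g(tx+(1-t)y)\in S\qquad(x,y\in\mathbb R^n,\ 0\le t\le1).$$

We identify linear functionals with vectors. We write $N=(C-C)^\perp$ for the space of linear functionals that are constant on $C$. At a point of the relative interior $\operatorname{ri}C$, the normal cone $N_C(x)$ equals $N$. If $f$ is admissible, then $\operatorname{ri}C$ meets $\operatorname{int}\operatorname{dom}f$.

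We use the following standard facts; see [16] for the convex analysis.

- A finite convex function that is constant on a linear subspace is invariant under translation by that subspace.
- An analytic function on $\mathbb R^n$ that vanishes on a convex set vanishes on its affine hull.
- A nonempty convex subset of a closed convex cone meets the relative interior of the smallest face containing it.
- A face $F$ of $S$ satisfies $S\cap\operatorname{span}F=F$.

The cone $S$ is *nice* if $F^+=S^++F^\perp$ for every nonempty face $F$. Polyhedral, second-order and semidefinite cones are nice, and so are their products [11]. The cone $S$ is *projectionally exposed* if, for every nonempty face $F$, some linear projection $P$ onto $\operatorname{span}F$ satisfies $P(S)=F$. Products of orthants, second-order cones and semidefinite cones have this property [9].

The function

$$\rho(x)=\operatorname{dist}(-g(x),S)=\max\{(\lambda\circ g)(x)\mid\lambda\in S^+,\ \|\lambda\|\le1\}$$

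is convex and continuous. A sequence $(x_k)$ is *asymptotically feasible* if $\rho(x_k)\to0$. The next lemma is classical.

**Lemma 2.1** *If $f$ is admissible, then $d(f)$ is the infimum of $\liminf f(x_k)$ over all asymptotically feasible sequences.*

*Proof* The function $v(z)=\inf\{f(x)\mid z-g(x)\in S\}$ is convex, $v(0)<+\infty$, and $d(f)=v^{**}(0)$. The stated infimum is the value at $0$ of the lower semicontinuous hull of $v$. If this value is finite, the hull is proper and equals $v^{**}$. Otherwise both values are $-\infty$. □

We also need a variant of Rådström's cancellation law in which the cone need not be closed.

**Lemma 2.2** *Let $B\subset\mathbb R^n$ be nonempty and compact, and let $K$ be a convex cone containing $0$. If $B+u\subset B+K$, then $u\in K$.*

*Proof* We use induction on the dimension of $E=\operatorname{span}(K\cup\{u\})$. The case $E=\{0\}$ is trivial. Suppose $u\notin K$. There is a linear functional $\ell$, nonzero on $E$, with $\ell\le0$ on $K$ and $\ell(u)\ge0$. Let $B'$ be the set of maximizers of $\ell$ on $B$.

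For $b\in B'$, write $b+u=b'+k$ with $b'\in B$ and $k\in K$. Applying $\ell$ gives $\ell(u)=\ell(k)=0$ and $b'\in B'$. Thus $B'+u\subset B'+(K\cap\ker\ell)$. The induction hypothesis gives $u\in K$, a contradiction. □

## 3 A dimension test for the stable Farkas lemma

We first show that a multiplier always exists once the objective is corrected by an element of $N$. This is a version of the multiplier theorem of Borwein and Wolkowicz [1].

**Lemma 3.1** *Let $g$ be analytic and $S$ nice. If $f$ is admissible and $p(f)$ is finite, then there are $\lambda\in S^+$ and $w\in N$ such that, for any $\bar x\in C$,*

$$f(x)+w(x-\bar x)+(\lambda\circ g)(x)\ge p(f)\qquad\forall x\in\mathbb R^n.\tag{2}$$

*Proof* Translate so that $0\in\operatorname{ri}C\cap\operatorname{int}\operatorname{dom}f$, and put $M=\operatorname{span}C$. Let $F$ be the face of $S$ with $-g(0)\in\operatorname{ri}F$.

For $x\in C$, write $0=tx+(1-t)x'$ with $x'\in C$ and $0<t<1$. Then $-g(0)\in-tg(x)+S$, so $-g(x)\in F$. By analyticity, $g(M)\subset\operatorname{span}F$. Hence $g|_M$ is $F$-convex, $C=\{x\in M\mid-g(x)\in F\}$, and this system satisfies Slater's condition in $\operatorname{span}F$. So there is $\mu\in F^+$ with $f+\mu\circ g\ge p(f)$ on $M$.

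Since $S$ is nice, some $\lambda\in S^+$ agrees with $\mu$ on $\operatorname{span}F$. Therefore

$$f+\lambda\circ g\ge p(f)\quad\text{on }M.\tag{3}$$

The left side is convex on $\mathbb R^n$ and continuous at $0\in M$. Fenchel duality now gives $w\in M^\perp=N$ satisfying (2). □

For differentiable $g$ and $x\in C$, put

$$K(x)=\{\nabla(\lambda\circ g)(x)\mid\lambda\in S^+,\ (\lambda\circ g)(x)=0\},\qquad L(x)=\{h\mid u(h)\le0\ \ \forall u\in K(x)\}.$$

Then $K(x)$ is a convex subcone of $N_C(x)$, and $L(x)$ is the linearized feasible cone. In [4, Theorem 4.2], stable min–max duality is characterized by the validity, at all feasible points of $\operatorname{dom}f$, of

$$\partial f(x)+N_C(x)=\partial f(x)+K(x).\tag{4}$$

The stable Farkas lemma implies (4) [4, Proposition 4.1]. Indeed, if $u$ belongs to the left side, then $x$ minimizes $f-u$ on $C$. A multiplier $\lambda$ from (1) satisfies $(\lambda\circ g)(x)=0$ and $u\in\partial f(x)+\nabla(\lambda\circ g)(x)$. For analytic data the converse holds, and one point is enough.

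**Theorem 3.1** (Stable Farkas Lemma) *Let $g$ be analytic and $S$ nice. The following are equivalent.*

(i) *The stable Farkas lemma holds for every admissible $f$.*

(ii) *It holds for at least one admissible $f$.*

(iii) *Equality (4) holds for some admissible $f$ at some point of $\operatorname{ri}C\cap\operatorname{int}\operatorname{dom}f$.*

(iv) *$\dim L(\bar x)=\dim C$ for some, equivalently every, $\bar x\in\operatorname{ri}C$.*

*Proof* The implications (i) ⇒ (ii) ⇒ (iii) are now clear.

[(iii) ⇒ (iv)] At the given point $\bar x$, the set $\partial f(\bar x)$ is nonempty and compact. Lemma 2.2 gives $K(\bar x)=N$, so $L(\bar x)=N^\perp$.

[(iv) ⇒ (i)] Suppose the dimensions agree at $\bar x$. Since $L(\bar x)\supset N^\perp$, we have $L(\bar x)=N^\perp$. The convex set $K(\bar x)$ is therefore dense in the subspace $N$, and so it equals $N$.

Let $f$ be admissible with $p(f)$ finite, and take $\lambda,w$ as in (2). Since $w\in K(\bar x)$, there is $\mu\in S^+$ with $(\mu\circ g)(x)\ge w(x-\bar x)$ for all $x$. Thus $f+(\lambda+\mu)\circ g\ge p(f)$. Applying this to each $f-a$ with $p(f-a)$ finite proves (1).

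Finally, (i) with $f=0$ gives (4), and hence (iv), at every point of $\operatorname{ri}C$. □

For maps that are only differentiable, the converse survives over projectionally exposed cones, provided that all feasible points are tested. A related use of differentiability for scalar inequalities appears in [7].

**Theorem 3.2** *Let $g$ be differentiable and $S$ projectionally exposed. The following are equivalent.*

(i) *The stable Farkas lemma holds for every admissible $f$.*

(ii) *For some convex $f:\mathbb R^n\to\mathbb R$, equality (4) holds at every $x\in C$.*

*Proof* Only (ii) ⇒ (i) needs proof. Lemma 2.2 gives $K(x)=N_C(x)$ on $C$. Now let $f$ be any admissible function with $p(f)$ finite. Choose the origin, $M$ and $F$ as in Lemma 3.1, so that $-g(C)\subset F$. Let $P$ be a projection onto $\operatorname{span}F$ with $P(S)=F$. Then $Pg$ is $F$-convex. We claim that

$$C=\{x\in M\mid-Pg(x)\in F\}.$$

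The inclusion $\subset$ is clear. Suppose that $x\notin C$ belongs to the right side, and let $y=tx$, with $0<t<1$, be the last point of $[0,x]$ in $C$. Then

$$-g(y)=-Pg(y)\in-(1-t)g(0)+F\subset\operatorname{ri}F .$$

As $y\notin\operatorname{ri}C$, there is $u\in N_C(y)$ with $u(y)>0$. Write $u=\nabla(\lambda\circ g)(y)$ with $\lambda\in S^+$ and $(\lambda\circ g)(y)=0$. Then $\lambda\in F^\perp$, so $\lambda\circ g$ vanishes on $[0,y]$. This gives $u(y)=0$, a contradiction, and proves the claim.

Slater's theorem for $Pg|_M$ gives $\mu\in F^+$ such that (3) holds with $\lambda=P^T\mu\in S^+$. Hence (2) holds. Since $K(0)=N$, the proof ends as in Theorem 3.1. □

**Example 3.1** Let $\psi$ be a convex $C^\infty$ function that vanishes on $(-\infty,0]$ and is positive elsewhere. Take $g=\psi$ and $S=\mathbb R_+$, a smooth version of [4, Example 3.1]. Condition (iv) of Theorem 3.1 holds, and (1) holds for the indicator function of $C$. However, the objective $-x$ has no multiplier.

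## 4 Lagrangian duality gaps

The first result of this section needs no assumption on the facial structure of $S$. The descent to the zero set of a nonnegative convex function goes back to Rockafellar [17]. Here an interior multiplier supplies the compactness that lets the descent work for an arbitrary cone.

**Theorem 4.1** (Dual Value Formula) *Let $g$ be analytic, let $S$ be any closed convex cone, and let $f$ be admissible. Then*

$$d(f)=\inf_{x\in C_f}f(x).$$

*In particular, $d(f)=p(f)$ if $f+\lambda_0\circ g$ is bounded below for some $\lambda_0\in\operatorname{ri}S^+$.*

*Proof* We begin with the last assertion. The orthogonal complement of $\operatorname{span}S^+$ is $S\cap(-S)$. Projecting $g$ and $S$ onto $\operatorname{span}S^+$ therefore changes neither problem, and we may assume that $\lambda_0\in\operatorname{int}S^+$. Translate so that $0\in C\cap\operatorname{int}\operatorname{dom}f$.

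We use induction on $n$. The case $n=0$ is trivial. Suppose that $d(f)<\beta<\beta'<p(f)$. By Lemma 2.1 there is an asymptotically feasible sequence with $f(x_k)\le\beta$.

Write $-g(x_k)=s_k+e_k$ with $s_k\in S$ and $e_k\to0$. Since $f+\lambda_0\circ g$ is bounded below, $\lambda_0(s_k)$ is bounded above. As $\lambda_0\in\operatorname{int}S^+$, the sequence $(s_k)$ is bounded. Let $W=\operatorname{span}g(\mathbb R^n)$. Passing to a subsequence, we have

$$-g(x_k)\to z\in S\cap W .$$

The map $g$ is $(S\cap W)$-convex, so the set

$$\{(f(x)-\beta'+r,\ g(x)+s)\mid x\in\operatorname{dom}f,\ r\ge0,\ s\in S\cap W\}$$

is convex. It does not contain the origin, because $\beta'<p(f)$. Separation in $\mathbb R\times W$ gives a nonzero pair $(\nu,\mu)\in\mathbb R\times W$ with $\nu\ge0$, $\mu\ge0$ on $S\cap W$, and

$$\nu(f-\beta')+\mu\circ g\ge0\quad\text{on }\operatorname{dom}f .$$

Evaluating at $x_k$ and passing to the limit gives $\nu(\beta-\beta')-\mu(z)\ge0$. Both terms are nonpositive, so $\nu=0$ and $\mu(z)=0$.

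Put $\varphi=\mu\circ g$. This function is convex and analytic, and $\varphi(x_k)\to0$. It is not identically zero, since $0\ne\mu\in W$. It is nonpositive on $C$ and nonnegative near $0$, so it is nonnegative everywhere. Its zero set $X'$ is convex and contains $C$. By analyticity, $X'$ is a proper linear subspace.

Let $q_k$ be the orthogonal projection of $x_k$ onto $(X')^\perp$. Then $\varphi(q_k)=\varphi(x_k)\to0$. On $(X')^\perp$ the convex function $\varphi$ has the unique minimizer $0$, so $q_k\to0$. Fix $t\in(0,1)$ with $t\beta+(1-t)f(0)<p(f)$, and put

$$b_k=-\frac{t}{1-t}\,q_k,\qquad x_k'=tx_k+(1-t)b_k=t(x_k-q_k)\in X'.$$

Since $b_k\to0$, convexity gives

$$\rho(x_k')\to0,\qquad\limsup f(x_k')\le t\beta+(1-t)f(0)<p(f).$$

The restriction of the program to $X'$ has the same feasible set and satisfies all the hypotheses. By Lemma 2.1 it has a gap. This contradicts the induction hypothesis and proves the last assertion.

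We now prove the formula. If $D_f=\emptyset$, then $f$ is unbounded below and both sides are $-\infty$. Otherwise, replace $S$ by the larger cone $\Phi_f^+$, whose dual cone is $\Phi_f$. The feasible set becomes $C_f$, and the dual value is unchanged. Since $D_f$ meets $\operatorname{ri}\Phi_f$, the new program has no gap. □

**Corollary 4.1** *Let $g$ be analytic. Then $d(f)\ge\inf_{C_0}f$ for every admissible $f$. Moreover, for every linear functional $w$,*

$$d(w)+d(-w)=\inf_{C_0}w-\sup_{C_0}w .\tag{5}$$

*Proof* For $r\in\mathbb R$ put $h=\max\{f,r\}$. Then $D_h\supset D_0$, so $C_h\subset C_0$. Lemma 2.1 and Theorem 4.1 give

$$\max\{d(f),r\}=d(h)\ge\inf_{C_0}f .$$

Letting $r\to-\infty$ proves the first assertion and the inequality $\ge$ in (5).

For the reverse inequality we may assume that $D_w$ and $D_{-w}$ are nonempty. Since $D_w+D_{-w}\subset D_0$, both sets lie in the face $\Phi_0$. Hence $d(\pm w)\le\inf_{C_0}(\pm w)$. □

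We can now characterize the systems that never produce a gap.

**Theorem 4.2** (Stable Zero Duality Gap) *Let $g$ be analytic and $S$ nice. The following are equivalent.*

(i) *$d(f)=p(f)$ for every admissible $f$.*

(ii) *$d(a)=p(a)$ for every linear functional $a$.*

(iii) *$d(\pm w_i)=p(\pm w_i)$ for the elements $w_i$ of one basis of $N$.*

(iv) *$\dim C_0=\dim C$.*

*Furthermore, $d(f)$ is finite for every admissible $f$ with finite $p(f)$ if and only if $C_0$ lies within a bounded distance of $\operatorname{aff}C$.*

*Proof* Translate so that $0\in C$. Clearly (i) ⇒ (ii) ⇒ (iii).

[(iii) ⇒ (iv)] By (5), each $w_i$ is constant on $C_0$. Hence $C\subset C_0\subset\operatorname{aff}C$.

[(iv) ⇒ (i)] We may assume that $p(f)$ is finite. Take $\lambda,w$ as in (2). Adding $-w+\mu\circ g$ to (2) and optimizing over $\mu\in S^+$, we obtain from Corollary 4.1

$$d(f)\ge p(f)+d(-w)\ge p(f)-\sup_{C_0}w .\tag{6}$$

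Under (iv), the last supremum is zero.

The derivation of (6) did not use (iv), so (6) also proves the "if" part of the final assertion. Conversely, if $d(\pm w)$ is finite for all $w\in N$, then (5) shows that every $w\in N$ is bounded on $C_0$. □

Unlike the stable Farkas lemma, the absence of gaps under linear perturbation depends on the objective. The next result gives the test for a prescribed $f$.

**Theorem 4.3** *Let $g$ be analytic and $S$ nice. Let $f$ be admissible with $p(f)$ finite. The following are equivalent.*

(i) *$d(f+w)=p(f+w)$ for every $w\in N$.*

(ii) *$\dim C_f=\dim C$.*

*Proof* Translate so that $0\in C\cap\operatorname{int}\operatorname{dom}f$. Then $p(f+w)=p(f)$ for $w\in N$.

[(i) ⇒ (ii)] Given $w\in N$, choose $\lambda_\pm\in S^+$ with $f\pm w+\lambda_\pm\circ g\ge p(f)-1$. The average of $\lambda_+$ and $\lambda_-$ lies in $D_f$, so both lie in $\Phi_f$. Hence $|w(x)|\le f(x)-p(f)+1$ on $C_f$. Scaling $w$ shows that $C_f\cap\operatorname{dom}f\subset N^\perp$. As $C_f$ is convex and $0\in\operatorname{int}\operatorname{dom}f$, we get $C_f\subset N^\perp$.

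[(ii) ⇒ (i)] Let $\pi$ be the orthogonal projection onto $N$, and let $(x_k)$ be asymptotically feasible.

Suppose first that $f(x_k)\le\beta$. For $u\in N$, put $h=\max\{f-\beta-1,u\}$. Then $D_h\supset D_f$, so $C_h\subset C_f\subset N^\perp$. Theorem 4.1 gives $d(h)\ge0$, and Lemma 2.1 gives $\liminf u(x_k)\ge0$. Since $u\in N$ is arbitrary, $\pi x_k\to0$.

Suppose next that $(f+w)(x_k)\le\beta$, where $w\in N$. Put $t_k=1/\max\{1,\|\pi x_k\|\}$. Then $(t_kx_k)$ is asymptotically feasible, and

$$f(t_kx_k)\le\max\{\beta,f(0)\}+\|w\|.$$

By the first case, $t_k\pi x_k\to0$, and hence $\pi x_k\to0$. Evaluating (2) at $x_k$ now gives $\liminf f(x_k)\ge p(f)$. Since $w(x_k)\to0$, we obtain $\beta\ge p(f)$. Lemma 2.1 yields (i). □

**Corollary 4.2** *Let $g$ be analytic, let $S$ be nice, and let $f$ be a convex polynomial that is bounded below. Then $d(f-a)=p(f-a)$ for every linear $a$ if and only if $\dim C_f=\dim C$.*

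*Proof* Necessity follows from Theorem 4.3.

For sufficiency, translate so that $0\in C$, and let $v\in\operatorname{dom}f^*$. A nonincreasing univariate polynomial that is bounded below is constant. Thus $f-v$ is constant along each of its recession directions, and $v\in\operatorname{ri}\operatorname{dom}f^*$ by [16, Theorem 27.1(b)]. Given $v'\in\operatorname{dom}f^*$, we can therefore write $v=tv'+(1-t)v''$ with $v''\in\operatorname{dom}f^*$ and $0<t<1$. This gives $tD_{f-v'}\subset D_{f-v}$. By symmetry, the faces $\Phi_{f-v}$ all coincide, so $C_{f-v}=C_f$.

Let $p(f-a)$ be finite. Fenchel duality gives $v$ with $p(f-a)=-f^*(v)+p(v-a)$. Lemma 3.1 gives $\lambda\in S^+$ and $w\in N$ with

$$v-a+w+\lambda\circ g\ge p(v-a).$$

By Theorem 4.3, $d(f-v-w)=p(f-v)\ge-f^*(v)$. Adding the two estimates yields $d(f-a)\ge p(f-a)$. □

Niceness is exactly the condition under which the dimension tests are valid.

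**Proposition 4.1** *If $S$ is not nice, then there is a linear map $g$ such that $C$ has nonempty interior, so that both dimension tests are passed, and yet some linear objective has an infinite gap.*

*Proof* Choose a face $F$ and $\mu\in F^+\setminus(S^++F^\perp)$. On the space $\operatorname{span}F$, put $g(x)=-x$. Then $C=F$ and $p(\mu)=0$. A multiplier $\lambda\in D_\mu$ would satisfy $\mu-\lambda\in F^\perp$, so $d(\mu)=-\infty$. □

**Example 4.1** In Duffin's classical example, $f(x)=e^{-x_2}$, $g(x)=\sqrt{x_1^2+x_2^2}-x_1$ and $S=\mathbb R_+$. Here $C_f=C_0=C$, while $p(f)=1$ and $d(f)=0$. The same holds for the $C^\infty$ convex function $\psi\circ g$, with $\psi$ as in Example 3.1. Thus analyticity cannot be replaced by smoothness in Theorems 4.1–4.3.

## 5 Applications to cone programming

Let $G$ be an analytic map from $\mathbb R^n$ to the symmetric $\ell\times\ell$ matrices that is concave in the Löwner order. Suppose that $C=\{x\mid G(x)\succeq0\}$ is nonempty.

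Choose $Z_0$ of maximal rank among the matrices $Z\succeq0$ for which $\operatorname{Tr}[ZG(\cdot)]$ is bounded above. Let the columns of $V$ be a basis of its range. Choose $\bar x\in\operatorname{ri}C$, and let the columns of $W$ be a basis of $\ker G(\bar x)$. A matrix inequality of order zero is regarded as true.

**Theorem 5.1**

(a) *No admissible objective has a duality gap if and only if*
$$\dim\{x\mid V^TG(x)V\succeq0\}=\dim C .$$

(b) *For any admissible objective, the stable Farkas lemma holds if and only if*
$$\dim\{h\mid W^T(G'(\bar x)h)W\succeq0\}=\dim C .$$

*Proof* Take $g=-G$. Then $\Phi_0=\{VUV^T\mid U\succeq0\}$, and the multipliers complementary to $G(\bar x)$ are the matrices $WUW^T$ with $U\succeq0$. Apply Theorems 4.2 and 3.1. □

For second-order cone constraints $-g^j(x)\in S_j$, $j=1,\dots,r$, the set $C_0$ is equally explicit. Choose $(\lambda^1,\dots,\lambda^r)\in\operatorname{ri}D_0$. Keep the $j$th constraint if $\lambda^j\in\operatorname{int}S_j$, and delete it if $\lambda^j=0$. In the remaining case, replace it by the scalar inequality $\lambda^j\circ g^j\le0$.

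**Example 5.1** Let $\varphi$ be analytic, concave and strictly increasing on $\mathbb R$, with $\varphi(0)=0$, and let

$$G(x)=\begin{pmatrix}\varphi(x_1)&x_2\\x_2&0\end{pmatrix}.$$

Then $C=\mathbb R_+\times\{0\}$ and $L(\bar x)=\mathbb R^2$, so the stable Farkas lemma fails. If $\varphi$ is bounded above, we may take $Z_0=I$, and no admissible objective has a gap. If $\varphi$ is unbounded above, then $C_0=\mathbb R^2$, and some objective has an infinite gap.

Now consider a linear matrix inequality

$$A(x)=A_0+x_1A_1+\dots+x_nA_n\succeq0.\tag{7}$$

Invertible affine changes of variables and simultaneous congruences of the matrices preserve the existence of gaps. The staircase in (b) below is the one used in [8, 10] to describe weak infeasibility.

**Theorem 5.2** (Normal Form) *A feasible system (7) has a duality gap for some linear objective if and only if these operations bring it to the following form. For some $1\le k<n$, the row indices are partitioned into nonempty sets $I_1,\dots,I_k$ and a possibly empty set $J$, and:*

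(a) *$x_n=0$ at every feasible point;*

(b) *for $1\le j\le k$, the principal submatrix of $A_j$ on $I_j\cup\dots\cup I_k\cup J$ is $\operatorname{diag}(I,0)$, with the identity on $I_j$;*

(c) *the principal submatrix of $A_0+A_n$ on $J$ is positive semidefinite.*

*Proof* Suppose that (a)–(c) hold, and consider the objective $-x_n$. Its primal value is $0$. A dual feasible $Z\succeq0$ satisfies $\operatorname{Tr}[ZA_j]=0$ for $1\le j<n$ and $\operatorname{Tr}[ZA_n]=-1$. Applying (b) for $j=1,\dots,k$ in turn shows that $Z$ is supported on $J\times J$. By (c), its dual value $-\operatorname{Tr}[ZA_0]$ is at most $-1$.

Conversely, suppose that some linear objective has a gap. By Theorem 4.2, $C_0\not\subset\operatorname{aff}C$. We regard symmetric matrices as quadratic forms and write $\hat A(x)=A(x)-A_0$.

Start with $U_0=\mathbb R^\ell$. Given $U_j$, put $C^j=\{x\mid A(x)|_{U_j}\succeq0\}$, and stop if $C^j\not\subset\operatorname{aff}C$. Otherwise, we claim that $\hat A(h_{j+1})|_{U_j}$ is nonzero and positive semidefinite for some $h_{j+1}$. If not, separation gives $Z\succeq0$ with range $U_j$ and $\operatorname{Tr}[ZA_i]=0$ for $i\ge1$. Then $Z\in D_0$, so $C_0\subset C^j\subset\operatorname{aff}C$, a contradiction. Let $U_{j+1}$ be the kernel of $\hat A(h_{j+1})|_{U_j}$.

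The dimensions decrease, so the process stops at some $k\ge1$ with a point $\hat x\in C^k\setminus\operatorname{aff}C$. Each $h_j$ is a recession direction of $C^{j-1}\subset\operatorname{aff}C$, and hence lies in $N^\perp$. The $h_j$ are linearly independent, because $\hat A(h_i)$ vanishes on $U_{j-1}$ for $i<j$, while $\hat A(h_j)$ does not.

Move the origin to a feasible point. Extend $h_1,\dots,h_k$ to a basis of a hyperplane that contains $N^\perp$ but not $\hat x$, and take $\hat x$ as the last basis vector. This gives (a). For each $j$, choose a basis of a complement of $U_j$ in $U_{j-1}$ that is orthonormal for $\hat A(h_j)$. Together with a basis of $U_k$, these bases give (b) and (c). □

Finally, we compare arbitrary gaps with finite ones. Recall that $\exists\mathbb R$ is the class of problems that reduce in polynomial time to the existential theory of the reals. The class of their complements is $\forall\mathbb R$. We use three known results.

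- Infeasibility of a semidefinite system is equivalent to feasibility of another one of polynomial size, constructed uniformly from its data [15].
- It is $\exists\mathbb R$-complete to decide whether integer polynomials of degree at most two have a common zero in the unit ball [18].
- Let a quadratic polynomial have a nonzero minimum on a compact set defined by quadratic inequalities, all with integer coefficients. Then the minimum exceeds $2^{-2^b}$ in absolute value, for an integer $b$ given by a polynomial in the input size [3].

**Theorem 5.3** *Consider feasible systems (7) with rational data.*

(a) *Deciding whether $d(a)<p(a)$ for some linear $a$ is in $\exists\mathbb R\cap\forall\mathbb R$.*

(b) *Deciding whether $-\infty<d(a)<p(a)$ for some linear $a$ is $\exists\mathbb R$-complete. The same question for second-order cone systems is NP-hard.*

*Proof* (a) Let $\bar x$ be feasible, and let $\Pi$ be the orthogonal projector onto $\ker A(\bar x)$. The matrix $A(\bar x)$ has maximal rank over $C$ exactly when the system

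$$\tau\ge0,\qquad X=\tau A_0+\hat A(x)\succeq0,\qquad\operatorname{Tr}[\Pi X]=1$$

is infeasible. In that case $\operatorname{aff}C=\{x\mid A(x)\Pi=0\}$.

Projectors, ranks and semidefiniteness have existential descriptions of polynomial length. By [15], so does the statement "$\dim C=i$". The maximality of the rank of $Z_0$ is expressed in the same way, and so is the dimension of the solution set of $V^TA(x)V\succeq0$. By Theorems 4.2 and 5.1, each answer to the question is a disjunction of polynomially many existential statements of polynomial length.

(b) A finite gap exists exactly when there are $a$, a dual feasible matrix and numbers $\alpha<\beta$ with two properties: no feasible $x$ has $a(x)\le\beta$, and no dual feasible matrix has value at least $\alpha$. By [15], the problem is in $\exists\mathbb R$.

For hardness we encode a containment problem; compare [6]. Let $P$ be a nonempty compact set given by a linear conic system. Let $h$ be a convex quadratic function that is nonpositive somewhere on $P$. Consider the following system in $(x,s,t)$, written in conic form:

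$$x\in P,\qquad s\ge0,\qquad h(x)\le s,\qquad\begin{pmatrix}t&s\\s&0\end{pmatrix}\succeq0.\tag{8}$$

We claim that some linear objective has a finite nonzero gap if and only if $\max_Ph>0$.

Feasible points of (8) have $s=0$. However, if $x\in P$ and $s\ge\max\{0,h(x)\}$, then $(x,s,t)$ is asymptotically feasible as $t\to\infty$. Also, since $P$ is compact, linear objectives over $P$ alone have no gap.

Suppose that $h(x^0)>0$ for some $x^0\in P$. Choose $a$ with $a(x^0)<\min\{a(x)\mid x\in P,\ h(x)\le0\}$. Then

$$-\infty<\min_Pa\le d(a)\le a(x^0)<p(a).$$

Suppose instead that $h\le0$ on $P$, and consider the objective $a(x)+\sigma s+\tau t$. If $\tau<0$, the primal value is $-\infty$. If $\tau=0$ and $\sigma<0$, the dual value is $-\infty$. In the remaining cases both values equal $\min_Pa$. Indeed, if $\tau=0$, the term $\sigma s$ is cancelled by the multiplier $\sigma$ of $s\ge0$. If $\tau>0$, the terms $\sigma s+\tau t$ are cancelled by the multiplier

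$$\begin{pmatrix}\tau&\sigma/2\\\sigma/2&\sigma^2/(4\tau)\end{pmatrix}\succeq0 .$$

This proves the claim.

Given a graph with edge set $E$ and an integer $\kappa\ge0$, let $P$ be the cube $-1\le x_i\le1$, and let $h(x)=\sum_{ij\in E}(x_i-x_j)^2-4\kappa$. Then (8) is a second-order cone system, and $\max_Ph>0$ exactly when some cut has more than $\kappa$ edges. This proves NP-hardness.

Now let $q_j(v)$ be integer polynomials of degree at most two. Let $\hat q_j(v,X)$ be obtained by replacing $vv^T$ with $X$, and let $R$ be the sum of the absolute values of all their coefficients. Define a nonempty compact set $P_1$ by

$$\begin{pmatrix}1&v^T\\v&X\end{pmatrix}\succeq0,\qquad\operatorname{Tr}X\le1,\qquad|\hat q_j(v,X)|\le e\le R\quad\forall j .$$

Put $\gamma=\min_{P_1}(\operatorname{Tr}X-\|v\|^2+e)\ge0$. Then $\gamma=0$ exactly when the $q_j$ have a common zero in the unit ball. Substituting $X=vv^T+UU^T$ and applying [3], we obtain a polynomially bounded $b$ such that either $\gamma=0$ or $\gamma>2^{-2^b}$.

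We generate this threshold by dualizing repeated squaring, in the spirit of [19]. Put $y_b=1$, and define $P_2$ by

$$0\le y_i,z_i\le1,\qquad\begin{pmatrix}z_i&y_i\\y_i&4y_{i+1}\end{pmatrix}\succeq0\qquad(0\le i<b).$$

Let $\delta_i=2^{-2^i}$. Testing the $i$th matrix on $(1,-\delta_i/2)$ gives $\delta_iy_i-z_i\le\delta_{i+1}y_{i+1}$. Summing these inequalities yields $y_0/2-\sum_iz_i\le\delta_b$. Equality holds at the point of $P_2$ given by $y_i=2\delta_iy_{i+1}$ and $z_i=\delta_i^2y_{i+1}$.

Take $P=P_1\times P_2$ and

$$h=y_0/2-\sum_iz_i+\|v\|^2-\operatorname{Tr}X-e .$$

Then $h\le0$ at the points of $P$ whose $P_2$-coordinates vanish, and $\max_Ph=\delta_b-\gamma$. This maximum is positive exactly when the $q_j$ have a common zero in the unit ball. The system (8) has polynomial size, so $\exists\mathbb R$-hardness follows. □

## References

1. Borwein, J.M., Wolkowicz, H.: Regularizing the abstract convex program. J. Math. Anal. Appl. **83**, 495–530 (1981)
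2. Ernst, E., Volle, M.: Zero duality gap for convex programs: a generalization of the Clark–Duffin theorem. J. Optim. Theory Appl. **158**, 668–686 (2013)
3. Jeronimo, G., Perrucci, D., Tsigaridas, E.: On the minimum of a polynomial function on a basic closed semialgebraic set and applications. SIAM J. Optim. **23**, 241–255 (2013)
4. Jeyakumar, V., Lee, G.M.: Complete characterizations of stable Farkas' lemma and cone-convex programming duality. Math. Program. **114**, 335–347 (2008)
5. Jeyakumar, V., Li, G.: Stable zero duality gaps in convex programming: complete dual characterisations with applications to semidefinite programs. J. Math. Anal. Appl. **360**, 156–167 (2009)
6. Kellner, K., Theobald, T., Trabandt, C.: Containment problems for polytopes and spectrahedra. SIAM J. Optim. **23**, 1000–1020 (2013)
7. Li, W.: Abadie's constraint qualification, metric regularity, and error bounds for differentiable convex inequalities. SIAM J. Optim. **7**, 966–978 (1997)
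8. Liu, M., Pataki, G.: Exact duals and short certificates of infeasibility and weak infeasibility in conic linear programming. Math. Program. **167**, 435–480 (2018)
9. Lourenço, B.F.: Amenable cones: error bounds without constraint qualifications. Math. Program. **186**, 1–48 (2021)
10. Lourenço, B.F., Muramatsu, M., Tsuchiya, T.: A structural geometrical analysis of weakly infeasible SDPs. J. Oper. Res. Soc. Japan **59**, 241–257 (2016)
11. Pataki, G.: On the closedness of the linear image of a closed convex cone. Math. Oper. Res. **32**, 395–412 (2007)
12. Pataki, G.: Bad semidefinite programs: they all look the same. SIAM J. Optim. **27**, 146–172 (2017)
13. Pataki, G.: On positive duality gaps in semidefinite programming. arXiv:1812.11796 (2018)
14. Pataki, G.: Strict complementarity in semidefinite programming, singularity degree, and the (dis)connection of forward and backward errors. arXiv:2607.12942 (2026)
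15. Ramana, M.V.: An exact duality theory for semidefinite programming and its complexity implications. Math. Program. **77**, 129–162 (1997)
16. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
17. Rockafellar, R.T.: Ordinary convex programs without a duality gap. J. Optim. Theory Appl. **7**, 143–148 (1971)
18. Schaefer, M.: Realizability of graphs and linkages. In: Pach, J. (ed.) Thirty Essays on Geometric Graph Theory, pp. 461–482. Springer, New York (2013)
19. Tarasov, S.P., Vyalyi, M.N.: Semidefinite programming and arithmetic circuit evaluation. Discrete Appl. Math. **156**, 2070–2078 (2008)
20. Tseng, P.: Some convex programs without a duality gap. Math. Program. **116**, 553–578 (2009)
21. Tunçel, L., Wolkowicz, H.: Strong duality and minimal representations for cone optimization. Comput. Optim. Appl. **53**, 619–648 (2012)
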